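# Fresh data is worst-case optimal for black-box boosting without prediction-time training

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can avoid biased gradients by drawing a new dataset at every iteration. Dynamic boosting, iterated bagging and related schemes try to obtain the same effect from one dataset. We show that, in the worst case over black-box base learners, no such scheme saves more than a constant factor of data.

The setting is noise-free binary classification, with a base learner that attains expected edge $\gamma$ from $m$ examples of any distribution. For $\gamma,\varepsilon\le 1/100$, reaching expected error $\varepsilon$ takes $\Theta\big(m\log(1/\varepsilon)/(\gamma^2\varepsilon)\big)$ examples, which is the cost of fresh data. The lower bound allows any number of base models, arbitrary training targets and any rule for combining the models. It assumes that the booster cannot run the base learner on the whole domain, and that it trains all base models before seeing the test point. The last assumption is essential: $q$ calls to the base learner per prediction save at most a factor $O(q+1)$, whereas unlimited calls lower the complexity to $\Theta\big(m/(\gamma\varepsilon)\big)$.

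## 1 Introduction

A boosting algorithm calls a base learner many times, and each call depends on the errors of the earlier ones. When all calls share one dataset, these errors are measured on examples that the model has already seen. Dorogush et al. [2017] studied the resulting bias in the gradients. Their reference algorithm, *Resample*, avoids it by drawing new data at each iteration. To imitate Resample on a single dataset they proposed *dynamic boosting*, which trains many auxiliary models so that no example is scored by a model that depends on it. They proved unbiasedness for certain linear families of base models fixed in advance.

Their exponential and ordered schemes use the base learner only as a subroutine. This raises a general question. If one call needs $m$ examples, can some arrangement of auxiliary models make $T$ iterations cheaper than $T$ fresh datasets?

We answer this question for noise-free binary classification, in the worst case over base learners. We first compute the cost of fresh data (Sec. 2). We then construct a base learner from which repeated use of an example extracts only a bounded amount of information (Sec. 3). As a result, fresh data is optimal up to a constant factor, simultaneously in the base learner's sample size, its edge and the final error (Sec. 4). This covers every booster that finishes training before it predicts and cannot enumerate the domain. The lower bound of Blanc et al. [2024] for the same kind of base learner is $\Omega(m/\gamma)$ at constant error; ours is $\Omega(m/\gamma^2)$.

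The construction also shows what does help. Dynamic boosting treats training points like test points by leaving them out. The opposite step, putting the test point into the base learner's input, can reduce the dependence on $1/\gamma$ from quadratic to linear (Sec. 5).

### 1.1 Background on boosting

Let $\mathcal X$ be a finite set and $c\colon\mathcal X\to\{\pm1\}$ a *target*. An example from a distribution $D$ on $\mathcal X$ is a pair $(X,c(X))$ with $X\sim D$. The *edge* of $h\colon\mathcal X\to[-1,1]$ is
$$\operatorname{edge}_D(h)=\mathbb E_{X\sim D}\,c(X)h(X).$$

A *base learner* $A$ is a randomized map from finite lists of pairs $(x,r)\in\mathcal X\times[-1,1]$ to functions $h\colon\mathcal X\to[-1,1]$. The numbers $r$ may be labels, residuals or anything else.

**Definition.** A base learner is *$(m,\gamma)$-weak* for $c$ if, for every distribution $D$, its output $h$ on $m$ independent examples from $D$ satisfies $\mathbb E\operatorname{edge}_D(h)\ge\gamma$.

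The usual high-probability definition is discussed in Sec. 4.

### 1.2 Data reuse

**Definition.** An *$(n,Q,q)$-booster* is a randomized procedure with two phases.

1. It receives $\mathcal X$ and $n$ independent examples from an unknown distribution $P$. It calls $A$ any finite number of times on lists of its choice. Each call returns the entire function $h$.
2. It receives a test point $X\sim P$, calls $A$ at most $q$ more times, and predicts $c(X)$.

At most $Q$ distinct points are passed to $A$ in the two phases together. Computation and memory are unrestricted.

The booster knows $m$, $\gamma$ and the desired error $\varepsilon$. It learns about $A$ only by calling it. It may invent points and targets, and the bound $Q$ only prevents it from trying the whole domain in advance.

Plain and stochastic gradient boosting, iterated bagging, and exponential and ordered dynamic boosting all have $Q=n$ and $q=0$.

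Let $n_q(m,\gamma,\varepsilon)$ be the least $n$ for which some $(n,Q,q)$-booster, with $Q$ finite, has expected error at most $\varepsilon$ for every $\mathcal X$, $c$, $P$ and every $(m,\gamma)$-weak learner for $c$. Put $n_\infty=\min_q n_q$. Throughout, $m\ge1$ and $0<\gamma,\varepsilon\le1/100$.

## 2 The cost of fresh data

Algorithm 1 is a version of Resample for the loss
$$\ell(v)=\begin{cases}e^{-v},&v\ge0,\\ 1-v,&v<0.\end{cases}$$
It keeps each fresh example with probability equal to the magnitude of the gradient, $w(v)=-\ell'(v)=\min(1,e^{-v})$.

> **Algorithm 1: Boosting with fresh data**
>
> Set $\theta=\varepsilon/8$, $\eta=\gamma/8$, $T=\lceil32\gamma^{-2}\ln(1/\theta)\rceil$, $B=\lceil2m/\theta\rceil$ and $F_0=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $B$ new examples. Keep $(x,y)$ with probability $w\big(\ln(1/\theta)+\eta(yF_t(x)-t\gamma/2)\big)$.
> 2. If at least $m$ are kept, let $h$ be the output of $A$ on the first $m$. Otherwise let $h=0$.
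> 3. Set $F_{t+1}=F_t+h$.
>
> Return $\operatorname{sign}F_T$.

**Proposition 1.** *With any $(m,\gamma)$-weak learner, Algorithm 1 has expected error at most $\varepsilon$. It uses $TB=O\big(m\ln(1/\varepsilon)/(\gamma^2\varepsilon)\big)$ examples.*

The ingredients are known. Filtering goes back to Schapire [1990] and Freund [1995], the loss to Domingo and Watanabe [2000], and the moving margin to Servedio [2003]. Barak et al. [2009] obtained this number of iterations at this filtering rate. We include a short proof in the supplementary materials because we need the bound without extra logarithms.

## 3 A base learner that defeats reuse

The learner has to succeed on every distribution, including those that a booster designs against it. Its outputs must also carry noise that repeated calls cannot remove. An antisymmetric table provides both properties.

Let $\mathcal X=[m]\times[N]$, and call the sets $\{b\}\times[N]$ *cells*. For every unordered pair of distinct points in the same cell, draw $a(x,x')=-a(x',x)$ independently with density
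$$f(u)=\tfrac{15}{16}(1-u^2)^2,\qquad u\in[-1,1].$$
Put $a(x,x)=0$ and $\beta=40\gamma\le0.4$. For points in the same cell, define
$$K(x,x')=\begin{cases}\beta+(1-\beta)a(x,x'),&c(x)=c(x')=+1,\\ a(x,x'),&\text{otherwise.}\end{cases}$$
We call $K(x,\cdot)$ the *row* of $x$. For every realization of $a$,
$$K(x,x')+K(x',x)=2\beta\,\mathbb 1\{c(x)=c(x')=+1\}.\tag{1}$$

> **Algorithm 2: The base learner $A_K$**
>
> Input: a list $(x_i,r_i)$. For each $x\in\mathcal X$:
>
> 1. Let $I$ be the set of indices $i$ with $x_i$ in the cell of $x$. Put
> $$g(x)=\frac1{4|I|}\sum_{i\in I}r_i\big(K(x_i,x)+\beta\big),$$
> or $g(x)=0$ if $I$ is empty.
> 2. If $x$ occurs in the list, let $h(x)$ be the sign of its first target, with $\operatorname{sign}0=1$. Otherwise draw $h(x)\in\{\pm1\}$ independently with mean $g(x)$.
>
> Return $h$.

Note that $|g|\le1/2$, and that a call reads only the rows of the points passed to it.

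**Lemma 1.** *For every target $c$ and every realization of $a$, the learner $A_K$ is $(m,\gamma)$-weak for $c$. Moreover, on $m$ independent examples from any $D$,*
$$\Pr\big(\operatorname{edge}_D(h)<\gamma\big)\le\frac{48}{m\gamma^2}.$$

The proof is in the supplementary materials. It rests on the fact that a training point and a test point from the same distribution are exchangeable. The expected edge of $g$ therefore depends only on the symmetric part (1), in which the noise has cancelled.

A booster cannot perform this cancellation at a test point $x$. From a training point $z$ it can learn $K(z,x)$, but the matching entry $K(x,z)$ is read only when $x$ is passed to the learner. Each positive training point in the cell of $x$ thus supplies one noisy number, carrying $O(\gamma^2)$ nats about $c(x)$, however often that point is used.

Now suppose that positives have frequency of order $\varepsilon$. A cell then contains about $n\varepsilon/m$ positive training points, and recognizing a positive test point takes about $\ln(1/\varepsilon)$ nats. Comparing these quantities suggests the bound proved next.

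## 4 Theoretical limits on data reuse

**Theorem 1.** *For all $m\ge1$ and $0<\gamma,\varepsilon\le1/100$,*
$$n_0(m,\gamma,\varepsilon)=\Theta\!\left(\frac{m\ln(1/\varepsilon)}{\gamma^2\varepsilon}\right),$$
*with absolute constants. The bound is attained by Algorithm 1, which uses each example in only one iteration.*

The upper bound is Proposition 1. The lower bound is the case $q=0$ of the following statement, proved in the supplementary materials.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma,\varepsilon\le1/100$, and consider an $(n,Q,q)$-booster with*
$$n\le c_0\,\frac{m\ln(1/\varepsilon)}{(q+1)\gamma^2\varepsilon}.$$
*On every domain $\mathcal X=[m]\times[N]$ with $|\mathcal X|\ge(Q+1)\big((n+1)/\varepsilon\big)^8$, there are a target $c$, a distribution $P$ and a $\{\pm1\}$-valued $(m,\gamma)$-weak learner for $c$ on which the booster has expected error greater than $\varepsilon$.*

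The number of training calls does not appear in the theorem, so the auxiliary models of exponential dynamic boosting do not help. The factor $\ln(1/\varepsilon)$ is necessary even when $\gamma$ is constant. The lower bound also holds for the mean squared error of a real-valued prediction, since that is at least the classification error of its sign.

**High-probability learners.** Suppose that $m\ge144/\gamma^2$, and require instead a $\{\pm1\}$-valued output with edge at least $\gamma$ with probability at least $2/3$. Theorem 1 remains true.

The lower bound carries over by Lemma 1. For the upper bound, multiply the output $h$ by the majority value of $y\,h(x)$ on $k$ further examples, where $k$ is the least odd integer above $4/\gamma^2$. Given $h$, the resulting expected edge is nonnegative. By Hoeffding's inequality it is at least $\gamma/2$ when $h$ has edge at least $\gamma$. This gives a $(2m,\gamma/3)$-weak learner.

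**Bounded capacity.** If the outputs lie in a class of VC dimension $d$, boosting on a single dataset needs only $O\big(d/(\gamma^2\varepsilon)+\ln(1/\delta)/\varepsilon\big)$ examples at confidence $1-\delta$ [Larsen and Ritzert, 2022]. One might hope that an intermediate scheme improves on both this bound and Proposition 1. It can gain at most a logarithmic factor.

**Corollary 1.** *Fix $k\ge1$ and put $\Gamma=\ln\big(md/(\gamma\varepsilon)\big)$. Consider $(m,\gamma)$-weak learners whose outputs lie in an unknown class of $\{\pm1\}$-valued functions of VC dimension at most $d$. Consider boosters with $q=0$ that pass at most $e^{k\Gamma}$ points other than their training points. There are constants $c_k,C_k,C>0$ such that, for $d\ge C_k\Gamma$, the optimal number of examples for expected error $\varepsilon$ lies between*
$$c_k\,\frac{\min\{m,\,d/\Gamma\}\ln(1/\varepsilon)}{\gamma^2\varepsilon}\qquad\text{and}\qquad C\,\frac{\min\{m\ln(1/\varepsilon),\,d\}}{\gamma^2\varepsilon}.$$

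## 5 Training on the test point

The obstruction in Sec. 3 is the unread row of the test point. With enough calls at prediction time, the extra cost disappears for every weak learner.

**Theorem 3.** *For all $m\ge1$ and $0<\gamma,\varepsilon\le1/100$,*
$$n_\infty(m,\gamma,\varepsilon)=\Theta\!\left(\frac m{\gamma\varepsilon}\right).$$

This is a black-box form of Claims A.1 and A.2 of Blanc et al. [2024], combined with the one-inclusion predictor of Haussler et al. [1994]. The booster considers every labeling of its training and test points and discards those on which the base learner fails. The remaining labelings have VC dimension $O(m/\gamma)$. This booster makes exponentially many calls.

The new conclusion is the separation given by Theorems 1 and 3:
$$\frac{n_0}{n_\infty}=\Theta\!\left(\frac{\ln(1/\varepsilon)}{\gamma}\right).$$
By Theorem 2, any booster with sample complexity $O(m/(\gamma\varepsilon))$ must have $q+1=\Omega(\ln(1/\varepsilon)/\gamma)$.

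## 6 Related work

The closest work is that of Blanc et al. [2024], who compare the sample complexities of weak and strong learning. They prove an overhead of $\tilde\Omega(1/\gamma^2)$ when the weak learner is required to succeed only on smooth distributions. For learners that succeed on all distributions, they show that the information-theoretic overhead is $\Theta(1/\gamma)$. This leaves the overhead of an ordinary booster between $1/\gamma$ and $1/\gamma^2$, and Theorem 1 closes that gap for $q=0$. Their upper bound also explains why our learner must be unknown to the booster: knowing it would reveal a class of VC dimension $O(m/\gamma)$ containing the target.

Larsen and Ritzert [2022] and da Cunha et al. [2026] prove lower bounds in terms of the capacity of the base class. Their base learners may inspect the whole distribution passed to them. A learner that sees $m$ examples cannot be weak for all labelings of more than $m/\gamma$ points, so a shattering argument cannot give Theorem 1.

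Random hypotheses that are slightly correlated with the target are a standard tool for lower bounds on the number of rounds [Freund, 1995; Karbasi and Larsen, 2024]. Predicting with rows of a similarity table is studied by Balcan and Blum [2006]. We add antisymmetry, which ties the noise to individual training examples while keeping the learner valid on every distribution.

Iterated bagging [Breiman, 2001] and dynamic boosting [Dorogush et al., 2017] control which examples influence each residual. Both use the training examples only through calls covered by Theorem 2. The tree implementations of dynamic boosting modify the base learner itself and fall outside our model. Reuse is also known to help when a procedure sees the data only through averages: $T$ adaptive averages cost $\tilde O(\sqrt T)$ times as much as one [Bassily et al., 2016]. Theorem 1 shows that this saving does not extend to calls to an arbitrary base learner.

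## 7 Conclusions

For noise-free classification, we determined the sample complexity of black-box boosting without prediction-time calls, up to a constant factor. It equals the cost of drawing new data at every iteration. The result is a worst-case statement with an artificial base learner, and it does not contradict gains observed with particular tree learners. It shows that a general guarantee of savings from data reuse must rely on further properties of the base learner, or must call that learner after the test point is known.

## Supplementary materials

### Proof of Proposition 1

Put
$$v_t(x)=\ln(1/\theta)+\eta\big(c(x)F_t(x)-t\gamma/2\big),\qquad \Phi_t=\mathbb E_P\,\ell(v_t(X)),\qquad Z_t=\mathbb E_P\,w(v_t(X)).$$
Then $\Phi_0=\theta$. Since $\ell''\le w$ almost everywhere and $\ln w$ is 1-Lipschitz,
$$\ell(v+\delta)\le\ell(v)-w(v)\delta+w(v)\delta^2\qquad\text{for }|\delta|\le1/2.$$
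We apply this with $\delta=\eta(c(x)h(x)-\gamma/2)$, which satisfies $|\delta|\le2\eta$.

Condition on the first $t$ iterations. If at least $m$ examples are kept, the first $m$ are independent draws from the distribution proportional to $w(v_t)P$. The expected change in $\Phi$ is then at most
$$Z_t(-\eta\gamma/2+4\eta^2)=0.$$
Otherwise $h=0$, and the change is at most $\eta\gamma Z_t$.

If $Z_t\ge\theta$, then $BZ_t\ge2m$, and Chebyshev's inequality bounds the probability of the second case by $4/(BZ_t)$. Hence $Z_t$ times this probability is at most $2\theta$. The same is trivially true if $Z_t<\theta$. With $\lambda=\eta\gamma T\ge4\ln(1/\theta)$, we obtain
$$\mathbb E\,\Phi_T\le\theta(1+2\lambda).$$

A point with $c(x)F_T(x)\le0$ has $v_T(x)\le-\lambda/4$, so its loss is at least $1+\lambda/4$. The expected error is therefore at most $8\theta=\varepsilon$. ∎

### Proof of Lemma 1

Let $D_b$ be the mass of cell $b$, and let $\pi_b$ be the conditional probability of a positive label in that cell. For independent $X,X'$ drawn from $D$ conditioned on the cell, identity (1) gives
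$$\mathbb E\,c(X)c(X')\big(K(X,X')+\beta\big)=\beta\pi_b^2+\beta(2\pi_b-1)^2\ge\beta/5.$$
The expected mass of the cells containing no example is
$$\sum_bD_b(1-D_b)^m\le m\max_{t\ge0}te^{-mt}=1/e.$$
Thus $G=\operatorname{edge}_D(g)$ satisfies
$$\mathbb E\,G\ge(1-1/e)\,\beta/20\ge5\gamma/4.$$

Since $h$ is correct on the input points, $\operatorname{edge}_D(h)\ge G+W$, where
$$W=\sum_{x\text{ not in the input}}D(x)c(x)\big(h(x)-g(x)\big).$$
Given the input, $W$ has mean zero. This proves that $A_K$ is $(m,\gamma)$-weak.

For the second claim, note first that $\mathbb E\,W^2\le\sum_xD(x)^2(1-D(x))^m\le1/m$. Next, suppose that the $i$-th example lies in cell $b$, and let $s$ be the number of examples in that cell. Deleting this example changes $G$ by at most $D_b/s$. Conditionally, $s-1\sim\operatorname{Bin}(m-1,D_b)$, so
$$\mathbb E\,\frac1{s^2}\le\mathbb E\,\frac2{s(s+1)}\le\frac2{m^2D_b^2}.$$
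The Efron–Stein inequality gives $\operatorname{Var}G\le2/m$. Hence $\operatorname{Var}(G+W)\le3/m$, and Chebyshev's inequality with deviation $\gamma/4$ completes the proof. ∎

### Proof of Theorem 2

**The likelihood ratio.** An entry of $K$ between two distinct positive points has density $\rho f$, where
$$\rho(u)=(1-\beta)^{-5}\left(1-\frac{2\beta}{1+u}\right)_+^2.$$
For $\beta\le0.4$ we have $1-4\beta/(1+u)\le\rho(u)\le1+30\beta\le13$. Since $\int f(u)(1+u)^{-2}du=5/2$, it follows that
$$\chi:=\int(\rho-1)^2f\le\min\{940\beta^2,\,13\}.\tag{2}$$

**The random instance.** Put $p=4\varepsilon$ and $M=\lceil2(n+1)^2/\varepsilon\rceil$. Choose distinct points $z_1,\dots,z_M$ uniformly from $\mathcal X$. Give them independent labels $y_i$, each equal to $+1$ with probability $p$. Let $c(z_i)=y_i$, and let $c=-1$ elsewhere. Let $P$ be uniform on these $M$ points, and draw $K$ as in Sec. 3.

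By Lemma 1, every realization gives a valid weak learner. It therefore suffices to show that the error, averaged over the instance, exceeds $\varepsilon$.

The training and test points are distinct except with probability at most $(n+1)^2/M\le\varepsilon/2$. At this cost in the error probability, we may take the training points to be $z_1,\dots,z_n$ and the test point to be $x=z_{n+1}$. Write $y=y_{n+1}$ and
$$\Lambda=\exp\big(\chi p(n+1)/m\big),\qquad \zeta=\sqrt{\frac{\Lambda(Q+M)}{|\mathcal X|-n-1}}.$$

**Step 1: the unseen positives can be removed.** Let $\mathbb P_1$ denote the experiment above. Let $\mathbb P_2$ denote the experiment in which $z_{n+2},\dots,z_M$ are all made negative before $K$ is formed. We show that the error probabilities differ by at most $2M\zeta$.

Condition on $z_1,\dots,z_{n+1}$ and on $y_1,\dots,y_M$. Let $R$ be the rest of the domain, and let $\Pi$ be the set of positive points among $z_1,\dots,z_{n+1}$. Let $w_1,\dots,w_k$ be the points $z_i$ with $i>n+1$ and $y_i=+1$. They form a uniform tuple of distinct points of $R$. For $v\in R$, define
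$$L(v)=\prod_{z\in\Pi\text{ in the cell of }v}\rho\big(K(z,v)\big).$$
Under $\mathbb P_2$, the variables $L(v)$ are independent with mean one. Moreover, the table and the run of the booster are independent of $w_1,\dots,w_k$.

Fix the $w_j$ and delete their rows from the table. The only remaining entries whose law differs between the two experiments are the $K(z,w_j)$ with $z\in\Pi$. Their transposes have been deleted, so they are independent of each other and of the other remaining entries. The reduced table therefore has likelihood ratio $\prod_jL(w_j)$.

A run that passes no $w_j$ to the learner reads only the reduced table. Hence, for every event $E$ determined by the run,
$$\mathbb P_1(E)\ge\mathbb E_2\Big[\mathbb 1_E\prod_{j=1}^kL(w_j)\,\mathbb 1\{w_j\text{ is not passed}\}\Big].\tag{3}$$

Write $\langle\cdot\rangle$ for the average over $R$, and put
$$\xi=|1-\langle L\rangle|+\sqrt{\frac{Q+M}{|R|}\,\langle L^2\rangle}.$$
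By the Cauchy–Schwarz inequality, $|R|^{-1}\sum_{v\in R\setminus S}L(v)\ge1-\xi$ for every set $S$ of at most $Q+M$ points. Fix the table and the run in (3), and average successively over $w_k,\dots,w_1$. Each average is at least $(1-\xi)_+$, and $(1-\xi)_+^k\ge1-M\xi$. Thus
$$\mathbb P_1(E)\ge\mathbb P_2(E)-M\,\mathbb E_2\xi.$$
Applying this to the complement of $E$ bounds the difference in both directions.

Conditionally, $\mathbb E_2L(v)^2=(1+\chi)^s$, where $s$ is the number of points of $\Pi$ in the cell of $v$. We now remove the conditioning and take $v$ uniform in $R$. Any $j$ specified points among $z_1,\dots,z_{n+1}$ are all positive and in the cell of $v$ with probability at most $(p/m)^j$. Expanding the product gives
$$\mathbb E_2\langle L^2\rangle\le(1+\chi p/m)^{n+1}\le\Lambda.\tag{4}$$
Conditional independence also gives $\mathbb E_2|1-\langle L\rangle|\le\sqrt{\Lambda/|R|}$. Therefore $\mathbb E_2\xi\le2\zeta$, as required. We work under $\mathbb P_2$ from now on.

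**Step 2: the test point is not passed during training.** Let $H$ be the event that $x$ is passed to the learner in the first phase. Given $y=-1$, that phase is independent of the location of $x$ among the non-training points. So
$$\Pr(H\mid y=-1)\le\frac{Q}{|\mathcal X|-n}.$$

Whether $H$ occurs is determined without reading the row of $x$. With this row deleted, the likelihood ratio of $y=+1$ to $y=-1$ is
$$\prod_{z\in J}\rho\big(K(z,x)\big),$$
where $J$ is the set of positive training points in the cell of $x$. As in (4), its second moment is at most $\Lambda$. The Cauchy–Schwarz inequality now gives $\Pr(H)\le\zeta$ under either label.

We modify the experiment so that it stops and predicts $-1$ when $H$ occurs. This changes the error probability by at most $\zeta$.

**Step 3: the information about the test label.** Let $\omega$ consist of the following:

- the points $z_1,\dots,z_{n+1}$ and the labels $y_1,\dots,y_n$;
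- all entries of $a$ except those between $x$ and $J$;
- the random choices of the booster;
- the uniform variables used by $A_K$ for rounding, except those used at points of $J$ in the second phase.

The variable $\omega$ is independent of $y$. Given $\omega$, the prediction is determined by the numbers $u_z=K(z,x)$ for $z\in J$, together with the bits $h(z)$, $z\in J$, returned by the at most $q$ second-phase calls.

We bound the Kullback–Leibler divergence of the law of these variables under $y=+1$ from their law under $y=-1$. The $u_z$ are independent, with density $\rho f$ in the first case and $f$ in the second. Each contributes at most $\chi$.

Given $\omega$, the $u_z$ and the earlier bits, the input of the next call is the same under both labels. By (1),
$$K(x,z)=-u_z+2\beta\,\mathbb 1\{y=+1\}.$$
The bits returned by this call are conditionally independent. If $z$ is in the input, $h(z)$ is the same under both labels. Otherwise its two possible means lie in $[-1/2,1/2]$ and differ by at most $\beta/2$. Such a bit contributes at most $(\beta/2)^2/(3/4)=\beta^2/3$.

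Let $\alpha_\pm$ be the probability of predicting $+1$ given $y=\pm1$, and let $\operatorname{kl}$ denote the divergence between Bernoulli laws. We have $\mathbb E|J|\le np/m$. The chain rule, data processing and (2) give
$$\operatorname{kl}(\alpha_+\|\alpha_-)\le\frac{np}m\left(\chi+\frac{q\beta^2}3\right)\le940\,(q+1)\beta^2\,\frac{np}m<\frac15\ln\frac1\varepsilon,\tag{5}$$
provided that $c_0$ is small enough.

**Step 4: conclusion.** By (2) and (5),
$$\Lambda\le e^{13p}\varepsilon^{-1/5}\le1/\varepsilon.$$
Since $M\le3(n+1)^2/\varepsilon$, the assumed size of $\mathcal X$ gives $3M\zeta\le\varepsilon/2$. All modifications together have therefore changed the error probability by at most
$$\varepsilon/2+2M\zeta+\zeta\le\varepsilon.$$

Suppose that the original average error is at most $\varepsilon$. Then
$$p(1-\alpha_+)+(1-p)\alpha_-\le2\varepsilon,$$
so $\alpha_+\ge1/2$ and $\alpha_-\le3\varepsilon$. For $\varepsilon\le1/100$, this implies
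$$\operatorname{kl}(\alpha_+\|\alpha_-)\ge\alpha_+\ln\frac1{\alpha_-}-\ln2\ge\frac12\ln\frac1{12\varepsilon}\ge\frac15\ln\frac1\varepsilon,$$
which contradicts (5). ∎

### Proof of Corollary 1

**Upper bound.** Given any distribution on the training set, a call on $m$ resampled examples has edge at least $\gamma/2$ with probability at least $\gamma/2$. The booster can compute this edge and repeat the call until it succeeds. The bound of Larsen and Ritzert [2022] stated in Sec. 4 then applies. With error and failure probability both $\varepsilon/2$, it gives $O(d/(\gamma^2\varepsilon))$ examples, since we may assume $d\ge\Gamma\ge\ln(1/\varepsilon)$. Proposition 1 gives the other term of the minimum.

**Lower bound.** Put $m'=\min\{m,\lfloor d/(C_k\Gamma)\rfloor\}$ and use the construction of Sec. 3 with $m'$ cells. Modify the learner in two ways:

- It reads only the first $m'$ input pairs, and only the signs of their targets.
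- It rounds all values $g(x)$ with one shared uniform threshold.

The bound on the expected edge in Lemma 1 is unchanged. So is the proof of Theorem 2 for $q=0$, which uses independent rounding only in second-phase calls.

Suppose that $n$ is below the bound of Theorem 2 for $m'$. Then the domain can be chosen with $\ln|\mathcal X|=O_k(\Gamma)$. The learner has at most $(2|\mathcal X|+1)^{m'}(|\mathcal X|+1)$ possible outputs. Their VC dimension is therefore $O_k(m'\Gamma)$, which is at most $d$ when $C_k$ is large enough. Theorem 2 now shows that the expected error exceeds $\varepsilon$. ∎

### Proof of Theorem 3

**Upper bound.** We use the following theorem of Haussler et al. [1994]. For a finite set $U$ and a class $\mathcal C\subseteq\{\pm1\}^U$ of VC dimension at most $d$, there is a rule that predicts each coordinate from the others and errs on at most $d$ coordinates of any member of $\mathcal C$.

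Let $U$ be the set of training and test points, and put $d=\lceil4m/\gamma\rceil$. For a $d$-element set $V\subseteq U$ and a labeling $\sigma$ of $V$, let $e(V,\sigma)$ be the expected edge of $A$ on the uniform distribution on $V$ with target $\sigma$. By repeated calls, estimate all these numbers to within $\gamma/4$, with total failure probability at most $\varepsilon/2$. Let $\mathcal C$ consist of the labelings of $U$ whose restriction to every such $V$ has estimate at least $3\gamma/4$.

Suppose that the estimates are accurate. Then $c|_U\in\mathcal C$. For uniformly random $\sigma$, points outside the learner's input contribute zero to the expected edge. The average of $e(V,\sigma)$ over $\sigma$ is thus at most $m/d\le\gamma/4$. Some labeling of every $V$ is therefore rejected, and $\mathcal C$ has VC dimension less than $d$.

If the test point occurs in the training set, copy its label. Otherwise apply the rule above. The construction of $\mathcal C$ depends on the data only through the set $U$. By exchangeability, the error is at most $d/(n+1)+\varepsilon/2$, so $n=\lceil2d/\varepsilon\rceil$ suffices.

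**Lower bound.** Take a domain of $d=\lfloor m/(8\gamma)\rfloor\ge12$ points. Let the learner memorize its input and guess at random elsewhere. Under any $D$, the points of mass at least $1/(2d)$ carry at least half of the total mass. The expected edge is therefore at least
$$\tfrac14\min\{1,\,m/(2d)\}\ge\gamma.$$
This holds for every target, and the learner does not depend on the target.

Choose the target uniformly at random. Spread mass $8\varepsilon$ evenly over $d-1$ points and put the rest on the last point. If $n\le(d-1)/(32\varepsilon)$, the expected mass of the unseen points is at least $6\varepsilon$. Every booster then has expected error at least $3\varepsilon$. ∎
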